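# Any Amount of Expansion Suffices for Weak-to-Strong Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lang, Sontag and Vijayaraghavan bound the error of a weakly supervised student in terms of the teacher's error $\alpha$ and an expansion constant $c$. Even when the student class contains a perfectly robust ground truth, their guarantee for fitting the weak labels is $2e^*$, where
$$e^*=\frac{(1-c)\,\alpha(1-\alpha)}{1-\alpha-c\alpha}.$$
This exceeds the teacher's error for every $c\le 1/2$. We give a training rule that attains $e^*$, which is below $\alpha$ for every $c>0$, and we prove that no learner can guarantee less. We also halve their bound on points the teacher does not label, again optimally. Our student is a random weighted vote. Its guarantees hold class by class, from finite samples, and under approximation error and average-case robustness. We require weighted votes of the hypothesis class to expand. This is the original assumption when the class is closed under votes, and we show that it cannot be dropped in general.

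## 1 Introduction

A strong model trained on a weak model's labels can outperform its supervisor [6]. Lang, Sontag and Vijayaraghavan [16] separate this into two effects. In *pseudolabel correction*, the student is more accurate than the teacher on the points the teacher labels. In *coverage expansion*, it is also accurate where the teacher abstains. Their explanation of the first effect is that sets of correctly labeled points have mislabeled neighbors, so a robust student cannot copy all of the teacher's mistakes. A constant $c\in(0,1]$ measures this mixing.

Their theorem needs $c$ to be large before it promises any correction. For example, with teacher error $1/3$ and $c=1/2$, it guarantees error $4/9$ for the robust classifier that best fits the weak labels. We show that this classifier can really be that bad. So the question is whether weak expansion carries too little information, or whether fitting the weak labels uses it poorly.

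We show that the loss comes from the training rule. In the example, our student has error at most $2/9$, and this is optimal. The table gives the general comparison in the basic case. There, the classes share $\alpha$ and $c$, there is no size threshold in the expansion assumption, the hypothesis class contains a perfectly robust ground truth, and the sample size tends to infinity.

| | Fitting weak labels [16] | This paper |
|---|---|---|
| Error on covered points | $2e^*$ | $e^*$ (optimal) |
| Guaranteed to beat the teacher when | $c>\frac{1-\alpha}{2-3\alpha}$ | $c>0$ |
| Error on uncovered points, for $c>\frac{\alpha}{1-\alpha}$ | $\frac{(1-c)\alpha}{c(1-2\alpha)}$ | $\frac{(1-c)\alpha}{2c(1-2\alpha)}$ (optimal) |

Section 4 states the general bounds. They assume the expansion conditions of [16] for weighted votes of the hypothesis class. This follows from the all-sets expansion in [16, Definition 3], and it adds nothing for classes closed under votes. Section 5 proves optimality and shows that some assumption on votes is necessary. Section 6 gives an oracle-efficient version that needs only small votes to expand.

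## 2 Related Work

Expansion was used to analyze co-training by Balcan et al. [2], self-training by Wei et al. [19], and distribution shift by Cai et al. [7]. The correction theorem of Wei et al., as restated in [16, Theorem C.2], requires mislabeled sets to expand into correctly labeled points with a constant above $\alpha/(1-\alpha)$. We use the opposite direction, as [16] does, and allow any positive constant.

Shin et al. [18] adapt the bound of [16] to data with easy and hard patterns. Chan et al. [10] extend it to soft reliability weights. Both keep the student's weak-label error in the bound, and this is the term we remove. Charikar et al. [11] study the student's gain under squared loss. He and Huang [13] find the minimax squared-loss correction under a Laplacian constraint on the target. These two results do not determine the classification error achievable under expansion.

Randomized hypotheses are known to help against adversarial noise; see Cesa-Bianchi et al. [9] and, closest to our work, Blanc [4]. At $c=0$ our setting allows an arbitrary $\alpha$ fraction of wrong labels, and we claim no novelty for the gap between $\alpha$ and $2\alpha$ there. Our contribution is the optimal error *below* $\alpha$ that expansion permits.

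Our proof treats learning as a game against candidate ground truths. This viewpoint appears in weak supervision [1, 3] and in the improper density estimator of Bousquet et al. [5]. We also use exponential weights [12], online-to-batch conversion [8], and random threshold rounding as in metric labeling [15]. The payoffs of our games, and the inequalities relating them to expansion, are new to our knowledge.

## 3 Setup and Shortcomings of Existing Bounds

**Notation.** We follow [16]. The input space $\mathcal X$ is finite, and every point has positive probability. The ground truth is $y:\mathcal X\to\mathcal Y=\{1,\dots,k\}$, with $k\ge2$. The teacher $\tilde y$ labels the *covered* set $S$ and abstains on $T=\mathcal X\setminus S$. Let $S_i$ and $T_i$ be their parts with true label $i$. Split $S_i$ into $S_i^{good}$, where $\tilde y=i$, and $S_i^{bad}$, where $\tilde y\neq i$. We assume $\alpha_i=\mathbb P(S_i^{bad}|S_i)\in(0,1/2)$. Write $\operatorname{err}(f,g|A)=\mathbb P(f\ne g|A)$ and $f^i=\mathbf 1[f=i]$.

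Each point has a nonempty neighborhood $\mathcal N(x)$, and the neighbor relation is symmetric. Fix $\eta,q\in[0,1)$. The $\eta$-robust points of $f$ are
$$R_\eta(f)=\{x:\mathbb P(f(x')\ne f(x)\mid x'\in\mathcal N(x))\le\eta\}.$$
We call $f$ *perfectly robust* if $R_0(f)=\mathcal X$.

**Definition 1 (Robust expansion [16]).** Put $w(V,U)=\sum_{x\in U}\mathbb P(x)\mathbb P(\mathcal N(x)\cap V)$ and
$$P_{1-\eta}(U,A)=\min\{\mathbb P(V|A):w(V,U)\ge(1-\eta)w(\mathcal X,U)\}.$$
A family of subsets of $B$ is *$(c,q,\eta)$-expanding on $(A,B)$* if each member $U$ with $\mathbb P(U|B)>q$ has $P_{1-\eta}(U,A)\ge c\,\mathbb P(U|B)$.

For $\eta=0$, the left side is $\mathbb P(\mathcal N(U)|A)$. The inequality is strict in [16]. Our upper bounds therefore apply under their definition, and our hard instances satisfy it with every smaller $c$. The families of interest are the robust mistakes and robust non-mistakes of a class $\mathcal G$:
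$$\mathcal M_\eta(B,\mathcal G)=\{B\cap R_\eta(g)\cap\{g\ne y\}:g\in\mathcal G\},$$
$$\mathcal M'_\eta(B,\mathcal G)=\{B\cap R_\eta(g)\cap\{g=y\}:g\in\mathcal G\}.$$

**Problem Setup.** The learner has a hypothesis class $\mathcal F$ and independent pseudolabeled samples from $S$. For coverage expansion, it also has unlabeled samples from $T$. It can evaluate classifiers over the neighborhood of a sampled point. It never sees a true label.

### 3.1 Shortcomings of Existing Bounds: Illustrative Example

The sharpest pseudolabel correction bound in [16] is their Theorem B.1, of which their Theorem 4.1 is a simplification. Suppose $\mathcal M'_\eta(S_i^{good},\mathcal F)$ is $(c,q,\eta)$-expanding on $(S_i^{bad},S_i^{good})$. Write $\alpha=\alpha_i$ and $\kappa=c\alpha/(1-\alpha)$. Let $f\in\mathcal F$ satisfy $\mathbb P(f\ne\tilde y\text{ or }x\notin R_\eta(f)\mid S_i)\le1-q-\alpha$. After rearrangement, their bound reads
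$$\operatorname{err}(f,y|S_i)\le\frac{(1-c)\alpha+\big[(1+\kappa)\operatorname{err}(f,\tilde y|S_i)-\kappa\big]+2\kappa\,\mathbb P(\overline{R_\eta(f)}|S_i)}{1-\kappa}.\tag{1}$$

The ground truth has weak-label error $\alpha$. At that value the bracket is a second copy of $(1-c)\alpha$. So the guarantee for a perfectly robust classifier that fits as well as the truth is $2e^*$, where
$$e^*=\frac{(1-c)\alpha}{1-\kappa}.$$
We have $2e^*<\alpha$ exactly when $c>(1-\alpha)/(2-3\alpha)$. This threshold exceeds $1/2$ and tends to $1$ as $\alpha\to1/2$. A better analysis of the same student cannot lower it.

**Proposition 3.1.** *Let $0<\alpha<1/2$, $0<c<1$ and $0<e'<e^*$. There is a binary instance with $\alpha_1=\alpha_2=\alpha$ and a perfectly robust $y$, in which all subsets of $S_i^{good}$ are $(c,0,0)$-expanding on $(S_i^{bad},S_i^{good})$. Among perfectly robust classifiers, the minimizer of $\operatorname{err}(f,\tilde y|S)$ is unique and has true error above $2e'$.*

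The instance consists of disjoint cells, each of which is a neighborhood, and it suggests a remedy. Suppose the teacher says $1$ on a fraction $v$ of a cell. Fitting the weak labels rounds $v$ at $1/2$. Expansion says that the teacher errs on at least a fraction $p=\kappa/(1+\kappa)$ of every cell. We can instead predict $1$ with probability $(v-p)/(1-2p)$, clipped to $[0,1]$. This rule has error at most $(\alpha-p)/(1-2p)=e^*$.

In general there are no cells. Neighborhoods overlap and cross class boundaries, and a sample may contain no two neighboring points. Our student obtains the same constant using the hypothesis class in place of the cells.

### 3.2 Definitions

**Definition 2 (Votes).** $\mathcal V_K$ is the class of classifiers
$$x\mapsto\arg\max_{j\in\mathcal Y}\sum_{l=1}^K\omega_l(j,f_l(x)),\qquad f_l\in\mathcal F,\quad\omega_l:\mathcal Y^2\to[0,\infty),$$
with ties broken by any fixed ordering of the labels. Let $\mathcal V=\bigcup_K\mathcal V_K$.

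For example, $\mathcal V=\mathcal F$ when $\mathcal F$ consists of all classifiers, or of all functions of a fixed representation.

**Definition 3 (Boundary and approximation).** For $v:\mathcal X\to\mathbb R$, let
$$\partial v(x)=\begin{cases}\max v-\min v\ \text{ over }\mathcal N(x)\cup\{x\},&\eta=0,\\ \eta^{-1}\,\mathbb E\big[|v(x')-v(x)|\;\big|\;x'\in\mathcal N(x)\big],&\eta>0.\end{cases}$$
For $W\in\{S,T\}$, let
$$\rho_i(f|W)=\frac{\mathbb E[\mathbf 1_W\,\partial f^i]}{\mathbb P(W_i)},\qquad\varepsilon_i(f|W)=\frac{\mathbb E[\mathbf 1_W|f^i-y^i|]}{\mathbb P(W_i)}.$$

Thus $\rho_i$ measures adversarial non-robustness when $\eta=0$, and average-case non-robustness divided by $\eta$ otherwise. Put $L=1$ if $\eta=0$ and $L=1/\eta$ otherwise, so that $\partial f^i\le L$.

## 4 Error Bounds for Voting Students

### 4.1 The Student

We regard a pair $(f,i)\in\mathcal F\times\mathcal Y$ as the claim that $\{f=i\}$ is class $i$. A distribution $\pi$ on pairs defines scores and a vote:
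$$u_i(x)=\sum_f\pi(f,i)f^i(x),\qquad u_{-i}=\sum_{j\ne i}u_j,\qquad g_\pi(x)=\arg\max_iu_i(x).$$

Given a payoff $\ell_\pi(f,i;x)$ with values in an interval of length $\Lambda$, and samples $x_1,\dots,x_n$, set
$$\pi_t(f,i)\propto\exp\Big(\tau\sum_{r<t}\ell_{\pi_r}(f,i;x_r)\Big),\qquad\tau=\frac1\Lambda\sqrt{\frac{8\ln(k|\mathcal F|)}n}.\tag{2}$$
The student $\hat f$ predicts with $g_{\pi_t}$ for a uniformly random $t\le n$. Its error is the average error of these votes. For a failure probability $\delta$, write $\xi=\sqrt{2\ln(k|\mathcal F|/\delta)/n}$.

The payoffs use random level sets. For nonnegative functions $u,v$ and $s$ uniform on $(0,1)$, let
$$U_s(u,v)=\{x:s\,u(x)>v(x)\}.$$
Call $x$ *fragile* for a set $U$ if $x\notin R_\eta(\mathbf 1_U)$. With $U=U_s(u_i,u_{-i})$, put
$$\theta_i(x)=\Pr_s[x\notin U],\qquad\nu_i(x)=\Pr_s[x\in U\text{ and }x\text{ is fragile for }U].$$

### 4.2 Pseudolabel Correction

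Choose $\kappa_1,\dots,\kappa_k\in(0,1)$, and let
$$\bar\kappa=\max_i\kappa_i,\qquad\beta_i=\frac{1-\kappa_i\bar\kappa}{1+\bar\kappa}.$$
If all $\kappa_i$ equal $\kappa$, then $\beta_i=1-\kappa$. We run (2) on samples from $S$, with $\Lambda=3L$ and
$$\ell_\pi(f,i;\cdot)=\frac{f^iG_i-\bar\kappa\,\partial f^i}{1+\kappa_i},\qquad G_i=\beta_i\mathbf 1[g_\pi\ne i]-\theta_i\mathbf 1[\tilde y\ne i]+\kappa_i(\theta_i+\nu_i)\mathbf 1[\tilde y=i].\tag{3}$$

**Theorem 4.1 (Pseudolabel correction).** *Suppose that, for each $i$, the family $\mathcal M'_\eta(S_i^{good},\mathcal V)$ is $(c_i,q,\eta)$-expanding on $(S_i^{bad},S_i^{good})$, with $0<c_i\le1$ and*
$$\frac{c_i\alpha_i}{(1-q)(1-\alpha_i)}\le\kappa_i<1.$$
*With probability at least $1-\delta$, for every class $i$ and every $f\in\mathcal F$,*
$$\operatorname{err}(\hat f,y|S_i)\le\frac1{\beta_i}\left[(1-c_i)\alpha_i+\varepsilon_i(f|S)+\bar\kappa\,\rho_i(f|S)+\frac{6L\xi}{\mathbb P(S_i|S)}\right].$$

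The proof combines two facts. The $\pi$-average of the payoff is nonpositive at every input, whatever the teacher says, so no pair earns much over time. Expansion, on the other hand, forces an accurate pair to earn a positive payoff whenever the current vote has large true error.

The bracket in (1) has disappeared. In its place is the approximation error of a comparator $f$, which the learner need not identify. Take $q=0$, the smallest allowed $\kappa_i$, and $f=y$. If the classes share $\alpha$ and $c$, the leading term is exactly half that of (1). It is no larger for unequal classes either, since $\beta_i>(1-\kappa_i)/2$. For two classes with shared parameters and $\eta=0$, the robustness terms of the two bounds agree after averaging over classes.

**Corollary 4.2 (Any expansion suffices).** *Assume the expansion condition of Theorem 4.1, with $q<(1-2\alpha_i)/(1-\alpha_i)$ for all $i$. Suppose $y\in\mathcal F$ is perfectly robust. Set every $\kappa_i$ to any common $\kappa\in(0,\min_ic_i)$. Then, as $n\to\infty$, the student's error bound tends to a number strictly below $\alpha_i$ in every class.*

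*Proof.* Expansion also holds with $c_i'=\min\{c_i,\ \kappa(1-q)(1-\alpha_i)/\alpha_i\}$. The condition on $q$ gives $c_i'>\kappa$. Theorem 4.1 applies with $c_i'$, and its bound tends to $\alpha_i(1-c_i')/(1-\kappa)<\alpha_i$. ∎

To beat the teacher, the learner thus needs only a positive lower bound on the expansion. The range of $q$ contains the range $q<\frac34(1-2\alpha)$ of [16, Theorem 4.1].

### 4.3 Coverage Expansion

Assume that every $T_i$ is nonempty, and let $\sigma_i=\mathbb P(S_i|S)/\mathbb P(T_i|T)$. On uncovered points we use a second run of (2). Each sample is now a pair of independent points from $S$ and $T$. The payoff, given in Appendix A.2, uses the constants $a_i,b_i$ below.

**Theorem 4.3 (Error on uncovered points).** *Suppose that, for each $i$:*

- *$\mathcal M_\eta(T_i,\mathcal V)$ is $(c_i^g,q,\eta)$-expanding on $(S_i^{good},T_i)$;*
- *$\mathcal M'_\eta(T_i,\mathcal V)$ is $(c_i^b,q,\eta)$-expanding on $(S_i^{bad},T_i)$;*
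- *$a_i:=\sigma_ic_i^g(1-\alpha_i)$ exceeds $b_i:=\sigma_ic_i^b\alpha_i\ge0$.*

*Put $\gamma_i=(a_i-b_i)+\min_j(a_j-b_j)$, $\bar a=\max_ia_i$ and $\Lambda=k(1+3\bar aL)$. Let $\lambda=\bar a$ if $k=2$, and $\lambda=k\bar a$ otherwise. With probability at least $1-\delta$, for every $i$ and every $f\in\mathcal F$,*
$$\operatorname{err}(\hat f,y|T_i)\le\frac1{\gamma_i}\left[\sigma_i(1-c_i^b)\alpha_i+\lambda\rho_i(f|T)+ka_i\big(q+\varepsilon_i(f|T)\big)+(k-1)\sigma_i\varepsilon_i(f|S)+\frac{\Lambda\xi}{\mathbb P(T_i|T)}\right].$$

At weak-label error $\alpha_i$ and $q=0$, the leading term of [16, Theorem B.2] is $\sigma_i(1-c_i^b)\alpha_i/(a_i-b_i)$. Our denominator is always larger. It is twice as large when the classes share their parameters.

## 5 Lower Bounds

In this section $k=2$, $\eta=0$ and $\alpha_1=\alpha_2=\alpha\in(0,1/2)$. Every member of $\mathcal F$ is perfectly robust, and $y\in\mathcal F$. The learner is given the distribution, the neighborhoods, the whole teacher, $\mathcal F$ and all parameters. It may output any randomized predictor. Each statement gives a finite family of instances, on at least one of which any such learner has the stated expected error.

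**Theorem 5.1 (Optimality).** *The following hold even when all subsets are required to expand.*

*(a) Under $(c,0,0)$-expansion on $(S_i^{bad},S_i^{good})$ with $0<c<1$, error at least $e^*$ on $S$ is unavoidable.*

*(b) If $q\ge(1-2\alpha)/(1-\alpha)$, error at least $\alpha$ on $S$ is unavoidable, even with $c=1$.*

*(c) Under the expansion conditions of Theorem 4.3, with $q=0$, $\sigma_i=1$, $0<c^b<1$ and $\frac{\alpha}{1-\alpha}<c^g\le1$, error on $T$ of at least*
$$\frac{(1-c^b)\alpha}{2\,(c^g(1-\alpha)-c^b\alpha)}$$
*is unavoidable.*

So for $q=0$, the leading terms of Theorems 4.1 and 4.3 are the exact minimax errors in this setting. The range of $q$ in Corollary 4.2 is also exact. The next result explains the role of votes.

**Theorem 5.2 (Votes must expand).** *Let $0<c<1$, and let $N,K$ be positive integers.*

*(a) If only $\mathcal M'_0(S_i^{good},\mathcal F)$ is assumed $(c,0,0)$-expanding, error at least $(1-N^{-1/2})\min\{\alpha,2e^*\}$ on $S$ is unavoidable for some class of size $N$.*

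*(b) If only $\mathcal M'_0(S_i^{good},\mathcal V_K)$ is assumed $(c,0,0)$-expanding and $c\le2^{-K}$, error at least $(1-N^{-1/2})\alpha$ on $S$ is unavoidable for some class of size $N$.*

By (a), with no assumption on votes, the best possible guarantee over all classes is obtained either by copying the teacher or by using (1).

## 6 Training with Small Votes

Rule (2) keeps a weight for every hypothesis. We can avoid this using a *weighted robust classification oracle*. Given $i$, a function $W:S\to\mathbb R$ and a number $\lambda'\ge0$, the oracle returns an $f\in\mathcal F$ maximizing $\mathbb E[Wf^i-\lambda'\partial f^i\mid S]$. Here we assume access to population expectations.

**Theorem 6.1.** *Assume the hypotheses of Theorem 4.1 with $\mathcal V_K$ in place of $\mathcal V$. With $kK^2$ oracle calls, one can construct a uniform mixture of $K$ members of $\mathcal V_K$ that satisfies the bound of Theorem 4.1 with $6L\xi$ replaced by $12\sqrt{(k+L^2)/K}$.*

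In the setting of Corollary 4.2, with the other parameters fixed, the gain over the teacher can be made of order $c=\min_i c_i$. Votes of size $O(c^{-2})$ therefore suffice to beat the teacher. By Theorem 5.2(b), votes of size at most $\log_2(1/c)$ give no gain that is uniform over classes.

## 7 Limitations & Conclusion

We have determined the best error that expansion can guarantee in the basic case, on both covered and uncovered points. It is half of what fitting the weak labels guarantees, and on covered points it is below the teacher's error at every positive expansion.

Our bounds concern a specific randomized student and need a good comparator in $\mathcal F$. Bound (1) applies to a given classifier, and it can be the better bound when the approximation error is large or the weak-label error is very small. We do not claim optimal coefficients for the approximation, robustness and sampling terms, or the optimal error for $q>0$. The smallest useful vote size remains open between orders $\log(1/c)$ and $c^{-2}$. We have not tested the training rule or the expansion of votes on real data.

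## A Error bound proofs

Both theorems use the following three lemmas. The first is a standard combination of exponential weights and online-to-batch conversion.

**Lemma A.1.** *Suppose $\sum_{f,i}\pi(f,i)\ell_\pi(f,i;x)\le0$ for all $\pi$ and $x$. With probability at least $1-\delta$, rule (2) satisfies, for all $(f,i)$,*
$$\frac1n\sum_{t=1}^n\mathbb E_x\,\ell_{\pi_t}(f,i;x)\le\Lambda\xi,$$
*where $x$ is a fresh sample.*

*Proof.* Let $M=k|\mathcal F|$. By Hoeffding's lemma, each round multiplies the sum of the unnormalized weights by at most $e^{\tau^2\Lambda^2/8}$. Hence every pair has
$$\sum_t\ell_{\pi_t}(f,i;x_t)\le\frac{\ln M}\tau+\frac{n\tau\Lambda^2}8=\Lambda\sqrt{\frac{n\ln M}2}.$$
The distribution $\pi_t$ depends only on earlier samples. The Azuma–Hoeffding inequality and a union bound show that, with probability at least $1-\delta$, every pair has
$$\sum_t\big(\mathbb E_x\ell_{\pi_t}(f,i;x)-\ell_{\pi_t}(f,i;x_t)\big)\le\Lambda\sqrt{\frac{n\ln(M/\delta)}2}.$$
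Add the two bounds and divide by $n$. ∎

The second lemma keeps the robustness cost independent of the size of the vote. Let $\varphi_{u,v}(x)=\Pr_s[x\text{ is fragile for }U_s(u,v)]$.

**Lemma A.2.** *For nonnegative $u,v$, at every point $x$,*
$$u\Pr_s[x\notin U_s(u,v)]=\min(u,v),\qquad u\,\varphi_{u,v}+v\,\varphi_{v,u}\le\partial u+\partial v.$$

*Proof.* Let $\theta=\min(1,v/u)$ and $\zeta=\min(1,u/v)$, each set to $1$ when its denominator vanishes. A point is in $U_s(u,v)$ exactly when $s>\theta$, and in $U_s(v,u)$ exactly when $s>\zeta$. Also $u\theta=v\zeta=\min(u,v)$, which proves the identity.

Since $\max(\theta,\zeta)=1$, the value $\theta$ is a nondecreasing function of $\theta-\zeta$, and $\zeta$ is a nonincreasing function of it. Fix $x$, and use primes for values at another point $x'$. Using $u\theta=v\zeta$ and $u'\theta'=v'\zeta'$, we get
$$\Delta(x'):=u(\theta'-\theta)-v(\zeta'-\zeta)=(u-u')\theta'+(v'-v)\zeta'.$$
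The differences $\theta'-\theta$ and $\zeta'-\zeta$ have weakly opposite signs. Therefore
$$u|\theta'-\theta|+v|\zeta'-\zeta|=|\Delta(x')|\le|u-u'|+|v-v'|.$$

Suppose $\eta>0$. The indicator that $x$ is fragile for $U$ is at most $\partial\mathbf 1_U(x)$. The two random sets separate $x$ from $x'$ with probabilities $|\theta'-\theta|$ and $|\zeta'-\zeta|$. Averaging the last display over $x'\in\mathcal N(x)$ and dividing by $\eta$ proves the claim.

Suppose $\eta=0$. Let $x'$ maximize and $x''$ minimize $\theta-\zeta$ on $\mathcal N(x)\cup\{x\}$. Then $\varphi_{u,v}=\theta'-\theta''$ and $\varphi_{v,u}=\zeta''-\zeta'$. So the left side of the claim is
$$\Delta(x')-\Delta(x'')\le(u-u')_++(u''-u)_++(v'-v)_++(v-v'')_+\le\partial u+\partial v.\qquad∎$$

Now fix $\pi$. For coverage expansion we also need
$$\chi_i(x)=\sum_{j\ne i}\Pr_s[x\notin U_s(u_i,u_j)],\qquad\mu_i(x)=\sum_{j\ne i}\Pr_s[x\notin U_s(u_i,u_j)\text{ and }x\text{ is fragile for it}].$$
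Let $d_\pi=\sum_{f,i}\pi(f,i)\,\partial f^i$. At each point $\partial$ is a seminorm, so $\sum_i\partial u_i\le d_\pi$. Lemma A.2 gives
$$\sum_iu_i\nu_i\le d_\pi,\qquad\sum_iu_i\mu_i\le(k-1)d_\pi,\qquad\sum_iu_i(\mu_i+\nu_i)\le d_\pi\ \text{ if }k=2.\tag{4}$$
For the first inequality, $\nu_i(x)>0$ requires $u_i(x)>u_{-i}(x)$. This holds for at most one $i$, and we apply the lemma to that $(u_i,u_{-i})$. For the second, sum the lemma over unordered pairs of labels. For the third, $\mu_i+\nu_i=\varphi_{u_i,u_{-i}}$ when $k=2$.

Put $z_i=u_i\theta_i=\min(u_i,u_{-i})$, and let $m=g_\pi(x)$. Since $u_m$ is the largest score at $x$,
$$z_i=u_i\ \text{ for }i\ne m,\qquad\max_iz_i=z_m\le\sum_{i\ne m}u_i.\tag{5}$$

The third lemma connects the level sets to the expanding families. Write $W^\circ$ for the points of $W$ that are not fragile for $W$.

**Lemma A.3.** *Let $U=U_s(u_i,v)$, where $v=u_{-i}$ or $v=u_j$ with $j\ne i$. Let $B\subset\{y=i\}$. Then*
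$$B\cap U^\circ\in\mathcal M'_\eta(B,\mathcal V),\qquad B\cap(\overline U)^\circ\in\mathcal M_\eta(B,\mathcal V).$$
*If $\pi$ has at most $K$ atoms, $\mathcal V$ may be replaced by $\mathcal V_K$. Moreover, $\mathbb P(W|A)\ge P_{1-\eta}(B\cap W^\circ,A)$ for every $W$ and every nonempty $A$.*

*Proof.* Give label $i$ the score $su_i$, one other label $j'$ the score $v$, and all remaining labels score zero. Break ties in favor of $j'$. This vote uses only classifiers in the support of $\pi$. It equals $i$ on $U$ and $j'$ elsewhere, so its $\eta$-robust points are exactly the non-fragile points. This proves the memberships.

Every $x\in W^\circ$ has $\mathbb P(\mathcal N(x)\cap W)\ge(1-\eta)\mathbb P(\mathcal N(x))$. Hence $W$ is feasible in the minimum defining $P_{1-\eta}(B\cap W^\circ,A)$. ∎

### A.1 Pseudolabel correction

*Proof of Theorem 4.1.* We have $\theta_i+\nu_i\le1$ and $\beta_i+\kappa_i=(1+\kappa_i)/(1+\bar\kappa)\le1$. So $|G_i|\le1$, and the payoff lies in $[-1-L,1]$, an interval of length at most $3L$.

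**Step 1: the average payoff is nonpositive at every point.** Put $p_i=\kappa_i/(1+\kappa_i)$ and $\bar p=\max_ip_i$. Then $\beta_i/(1+\kappa_i)=1-p_i-\bar p$ and $\bar\kappa/(1+\kappa_i)\ge\bar p$. Also
$$\frac{G_i}{1+\kappa_i}\le(1-p_i-\bar p)\mathbf 1[g_\pi\ne i]-\theta_i\big(1-p_i-\mathbf 1[\tilde y=i]\big)+\bar p\,\nu_i.$$
Fix $x\in S$, and let $m=g_\pi(x)$ and $j=\tilde y(x)$. It follows that
$$\sum_{f,i}\pi(f,i)\ell_\pi(f,i;x)\le\sum_{i\ne m}(1-p_i-\bar p)u_i-\Big[\sum_i(1-p_i)z_i-z_j\Big]+\bar p\Big[\sum_iu_i\nu_i-d_\pi\Big].$$
The last bracket is nonpositive by (4). By (5), the first bracket is at least
$$\sum_{i\ne m}(1-p_i)u_i-p_mz_m\ge\sum_{i\ne m}(1-p_i-\bar p)u_i.$$
The average payoff is therefore nonpositive, and Lemma A.1 applies.

**Step 2: expansion relates the payoff to the true error.** Fix $\pi$, $i$ and $s$. Let $U=U_s(u_i,u_{-i})$ and $h=\mathbb P(U^\circ|S_i^{good})$. We claim that
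$$\mathbb P(U|S_i^{bad})\ge c_i\,\frac{h-q}{1-q}.$$
If $h\le q$, the right side is nonpositive. If $h>q$, Lemma A.3 and expansion give the lower bound $c_ih$, and $h\ge(h-q)/(1-q)$.

Taking complements and multiplying by $\alpha_i$ gives
$$\alpha_i\,\mathbb P(\overline U|S_i^{bad})\le(1-c_i)\alpha_i+\frac{c_i\alpha_i}{1-q}(1-h)\le(1-c_i)\alpha_i+\kappa_i(1-\alpha_i)(1-h).$$
A point lies outside $U^\circ$ with probability $\theta_i+\nu_i$ over $s$. Averaging over $s$ thus yields
$$\mathbb E\big[\theta_i\mathbf 1[\tilde y\ne i]-\kappa_i(\theta_i+\nu_i)\mathbf 1[\tilde y=i]\;\big|\;S_i\big]\le(1-c_i)\alpha_i.$$
Equivalently, $\mathbb E[G_i|S_i]\ge\beta_i\operatorname{err}(g_\pi,y|S_i)-(1-c_i)\alpha_i$.

**Step 3: passing to a comparator.** Since $|G_i|\le1$, we have $f^iG_i\ge y^iG_i-|f^i-y^i|$. Hence, for every $\pi$ and $f$,
$$\beta_i\operatorname{err}(g_\pi,y|S_i)\le(1-c_i)\alpha_i+\varepsilon_i(f|S)+\bar\kappa\rho_i(f|S)+\frac{1+\kappa_i}{\mathbb P(S_i|S)}\,\mathbb E[\ell_\pi(f,i;x)|S].\tag{6}$$
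Average (6) over $\pi_1,\dots,\pi_n$. Then apply Lemma A.1 with $\Lambda=3L$, and use $1+\kappa_i\le2$. ∎

### A.2 Coverage expansion

For $(x,x')\in S\times T$, the payoff is
$$\ell_\pi(f,i;x,x')=f^i(x)G_i^S(x)+f^i(x')G_i^T(x')-\lambda\,\partial f^i(x'),$$
where
$$G_i^S=\chi_i\mathbf 1[\tilde y=i]-\theta_i\mathbf 1[\tilde y\ne i],\qquad G_i^T=\gamma_i\mathbf 1[g_\pi\ne i]-a_i(\chi_i-\mu_i)+b_i(\theta_i+\nu_i).$$

*Proof of Theorem 4.3.* We have $G_i^S\in[-1,k-1]$ and $G_i^T\in[-(k-1)a_i,\,2a_i]$. The payoff lies in an interval of length at most $k+(k+1)\bar a+\lambda L\le\Lambda$.

**Step 1: the average payoff is nonpositive.** At $x$, put $j=\tilde y(x)$. Lemma A.2 gives
$$\sum_iu_iG_i^S=\sum_{i\ne j}\min(u_i,u_j)-\sum_{i\ne j}\min(u_i,u_{-i})\le0.$$
At $x'$, put $m=g_\pi(x')$. Then
$$\sum_ia_iu_i\chi_i=\sum_{i<j}(a_i+a_j)\min(u_i,u_j)\ge\sum_{i\ne m}(a_i+a_m)u_i.$$
By (5), $\sum_ib_iu_i\theta_i\le\sum_{i\ne m}(b_i+b_m)u_i$. Subtracting gives
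$$\sum_iu_i(a_i\chi_i-b_i\theta_i)\ge\sum_{i\ne m}\gamma_iu_i.$$
Therefore $\sum_iu_iG_i^T\le\bar a\sum_iu_i(\mu_i+\nu_i)\le\lambda d_\pi$, by (4). So Lemma A.1 applies.

**Step 2: expansion.** For $U=U_s(u_i,u_j)$, Lemma A.3 and the first expansion assumption give
$$\mathbb P(\overline U|S_i^{good})\ge c_i^g\big(\mathbb P((\overline U)^\circ|T_i)-q\big).$$
This also holds for sets below the size threshold, because the right side is then nonpositive. Average over $s$ and sum over $j\ne i$ to get
$$\mathbb E[\chi_i|S_i^{good}]\ge c_i^g\big(\mathbb E[\chi_i-\mu_i|T_i]-(k-1)q\big).$$
For $U=U_s(u_i,u_{-i})$, the second assumption likewise gives $\mathbb P(U|S_i^{bad})\ge c_i^b(\mathbb P(U^\circ|T_i)-q)$. Thus
$$\mathbb E[\theta_i|S_i^{bad}]\le1-c_i^b+c_i^b\big(\mathbb E[\theta_i+\nu_i|T_i]+q\big).$$
Now $\mathbb E[G_i^S|S_i]=(1-\alpha_i)\mathbb E[\chi_i|S_i^{good}]-\alpha_i\mathbb E[\theta_i|S_i^{bad}]$. Substitute the two estimates and use $(k-1)a_i+b_i\le ka_i$. The level-set terms cancel those in $G_i^T$, leaving
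$$\sigma_i\mathbb E[G_i^S|S_i]+\mathbb E[G_i^T|T_i]\ge\gamma_i\operatorname{err}(g_\pi,y|T_i)-\sigma_i(1-c_i^b)\alpha_i-ka_iq.$$

**Step 3: passing to a comparator.** Since $|G_i^S|\le k-1$ and $|G_i^T|\le ka_i$,
$$\frac{\mathbb E\,\ell_\pi(f,i;x,x')}{\mathbb P(T_i|T)}\ge\sigma_i\mathbb E[G_i^S|S_i]+\mathbb E[G_i^T|T_i]-(k-1)\sigma_i\varepsilon_i(f|S)-ka_i\varepsilon_i(f|T)-\lambda\rho_i(f|T).$$
Combine this with Step 2, average over $\pi_1,\dots,\pi_n$, and apply Lemma A.1. ∎

## B Lower bound proofs

In every construction, $\mathcal X$ is partitioned into cells, and $\mathcal N(x)$ is the cell of $x$. The perfectly robust classifiers are those constant on cells. Except in Theorem 5.2, $\mathcal F$ consists of all of them.

A cell of type $(m_1,m_2)$ has one point of mass $m_j$ with pseudolabel $j$, for $j=1,2$. Points of zero mass are omitted. We scale masses so that each $S_i$ has mass $1$. Each instance has two *anchor* cells $Q_1,Q_2$, where $Q_i$ has true label $i$. We specify the type of $Q_1$, and $Q_2$ has the reversed type.

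Let $\kappa=c\alpha/(1-\alpha)$. A subset of $S_i^{good}$ expands with constant $c$ exactly when its neighbors in $S_i^{bad}$ have at least $\kappa$ times its mass. For $0<c<1$, we have
$$0<e^*<\alpha,\qquad\alpha-e^*=\kappa(1-\alpha-e^*).\tag{7}$$

*Proof of Proposition 3.1.* Put $e''=(1-\kappa)e^*+\kappa e'$, so that $e'<e''<e^*$. Let $Q_1$ have type $(1-\alpha-e',\alpha-e'')$. Add a cell of type $(e',e'')$ to class $1$, and its reverse to class $2$. Each class has bad mass $\alpha$.

The ratio of bad to good mass is $\kappa$ in each anchor, by (7). It exceeds $1$ in the added cells. So all sets expand. The unique weak-error minimizer takes the majority pseudolabel in each cell. It is wrong on both added cells and has error $e'+e''>2e'$. ∎

*Proof of Theorem 5.1.* Each instance has two further cells $Z_1,Z_2$ of the same symmetric type. One ground truth gives $Z_i$ label $i$, and the other swaps these labels. The learner's input is the same in both cases. On a point of $Z_1\cup Z_2$, its two error probabilities sum to $1$. So under one of the truths, its error is at least half the relative mass of these cells.

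(a) Let $Q_1$ have type $(1-\alpha-e^*,\alpha-e^*)$, and let each $Z_i$ have type $(e^*,e^*)$. By (7), the bad-to-good ratio is at least $\kappa$ in every cell, so all sets expand. The two cells form a fraction $2e^*$ of $S$.

(b) Let $Q_1$ have type $(1-2\alpha,0)$, and let each $Z_i$ have type $(\alpha,\alpha)$. A set with $\mathbb P(U|S_i^{good})>q$ cannot lie inside the anchor. Its neighborhood then contains all of $S_i^{bad}$, so it expands with $c=1$. The two cells form a fraction $2\alpha$ of $S$.

(c) Put $a=c^g(1-\alpha)$, $b=c^b\alpha$ and $t=(\alpha-b)/(a-b)\in(0,1)$. Let $Q_1$ have type $(1-\alpha-at,\ b(1-t))$, and let each $Z_i$ have type $(at,at)$. Add an uncovered point of mass $1-t$ to each anchor, and one of mass $t$ to each $Z_i$.

Each class has good mass $1-\alpha$, bad mass $b(1-t)+at=\alpha$, and uncovered mass $1$. Because $b<a\le1-\alpha$, every cell has good mass at least $a$ times its uncovered mass, and bad mass at least $b$ times its uncovered mass. Both expansion conditions hold for all sets. The two cells form a fraction $t$ of $T$, giving the lower bound $t/2$. ∎

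*Proof of Theorem 5.2.* Fix $0<D\le\alpha$, and let $Q_1$ have type $(1-\alpha-D,\alpha-D)$. For each $z\in\{1,2\}^N$, add a cell $Z_z$ of type $(2^{1-N}D,2^{1-N}D)$. Let $f_l$ equal $i$ on $Q_i$ and $z_l$ on $Z_z$. Take $\mathcal F=\{f_1,\dots,f_N\}$. Each choice $y=f_l$ gives $\alpha_1=\alpha_2=\alpha$.

Choose $l$ uniformly, and let $\bar z$ be the fraction of coordinates of $z$ equal to $1$. Any predictor errs on $Z_z$ with probability at least $\frac12-|\bar z-\frac12|$. The average of $|\bar z-\frac12|$ over $z$ is at most $1/(2\sqrt N)$. The cells $Z_z$ form a fraction $2D$ of $S$, so the average error is at least $D(1-N^{-1/2})$. It remains to check expansion when $y=f_l$.

(a) Take $D=\min\{\alpha,2e^*\}$. The non-mistake set of $f_l$ in $S_i^{good}$ has all of $S_i^{bad}$ as neighbors. For $l'\ne l$, the non-mistake set of $f_{l'}$ has mass $1-\alpha-D/2$, and its bad neighbors have mass $\alpha-D/2$. By (7) and $D/2\le e^*$, the second mass is at least $\kappa$ times the first.

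(b) Take $D=\alpha$, so the anchors contain no bad points. Let $g\in\mathcal V_K$. If $g=i$ on $Q_i$, then $g=i$ on every $Z_z$ where all members of the vote predict $i$. These cells contain at least a fraction $2^{-K}\ge c$ of $S_i^{bad}$, so expansion holds. Otherwise, the non-mistakes of $g$ in class $i$ lie entirely in the cells $Z_z$, where the bad-to-good ratio is $1\ge\kappa$. ∎

## C Training with small votes

*Proof of Theorem 6.1.* Work in the Hilbert space $L^2(\mathbb P(\cdot|S);\mathbb R^k)\oplus\mathbb R$. With $\mathbf e_i$ the $i$th coordinate vector and $G_i$ as in (3), define
$$\phi(f,i)=\frac{\big(f^i\mathbf e_i,\ \mathbb E[\partial f^i|S]/L\big)}{1+\kappa_i},\qquad\Gamma_\pi=\big((G_1,\dots,G_k),\ -\bar\kappa L\big).$$
Extend $\phi$ linearly to distributions on pairs. Then $\langle\Gamma_\pi,\phi(f,i)\rangle=\mathbb E[\ell_\pi(f,i;x)|S]$. Step 1 of Appendix A.1 gives $\langle\Gamma_\pi,\phi(\pi)\rangle\le0$. Also $\|\Gamma_\pi\|\le H:=\sqrt{k+L^2}$. The convex hull $\mathcal C$ of the vectors $\phi(f,i)$ has squared diameter at most $3$, and its elements have squared norm at most $2$.

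Set $\tau=1/(H\sqrt K)$. For $t=1,\dots,K$, let $z_t$ minimize
$$J_t(z)=\tfrac12\|z\|^2-\tau\sum_{r<t}\langle\Gamma_{\pi_r},z\rangle$$
over $\mathcal C$. Obtain $\pi_t$ from $K$ Frank–Wolfe steps on $J_t$, with step sizes $2/(j+2)$ for $j=0,\dots,K-1$. The first step has size $1$, so $\pi_t$ has at most $K$ atoms.

A step from $z\in\mathcal C$ maximizes $\langle\tau\sum_{r<t}\Gamma_{\pi_r}-z,\ \phi(f,i)\rangle$ over pairs. The last coordinate of the first vector is nonpositive, so one oracle call per label suffices. The total is $kK^2$ calls.

For a convex function with $1$-Lipschitz gradient, $K$ such steps leave an objective gap of at most $2\operatorname{diam}(\mathcal C)^2/(K+2)$ [14, Theorem 1]. Since $J_t$ is $1$-strongly convex,
$$\|\phi(\pi_t)-z_t\|\le\sqrt{12/K}.$$
The $z_t$ are the follow-the-regularized-leader iterates for the regularizer $\|z\|^2/(2\tau)$. For any sequence of linear gains of norm at most $H$, their regret against $z$ is at most $\|z\|^2/(2\tau)+\tau KH^2$ [17, Theorem 2.11]. Here this is at most $2H\sqrt K$. Hence, for every pair,
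$$\frac1K\sum_t\langle\Gamma_{\pi_t},\phi(f,i)\rangle\le\frac{2H}{\sqrt K}+\frac1K\sum_t\langle\Gamma_{\pi_t},z_t-\phi(\pi_t)\rangle\le\frac{(2+\sqrt{12})H}{\sqrt K}\le\frac{6H}{\sqrt K}.$$
By Lemma A.3, inequality (6) for $\pi_t$ needs expansion only for $\mathcal V_K$. Averaging (6) over $t$ proves the theorem for the uniform mixture of $g_{\pi_1},\dots,g_{\pi_K}$. ∎
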